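# UNIQUENESS OF THE DECOMPOSITION IN RANK-$(L_r,L_r,1)$ TERMS FOR ALMOST ALL UNDERDETERMINED MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lathauwer gave a necessary and sufficient condition for essential uniqueness of a decomposition $\sum_{r=1}^R\mathbf E_r\circ\mathbf c_r$ in rank-$(L_r,L_r,1)$ terms, assuming that the vectors $\mathbf c_r\in\mathbb K^K$ are linearly independent. We extend this criterion to $K<R$, for generic vectors $\mathbf c_r$ and fixed matrices $\mathbf E_r$ whose complex linear combinations satisfy a lower bound on the rank. For instance, let all $\mathbf E_r$ have rank $L$, and let every combination with $j$ nonzero coefficients have rank at least $L\min(j,k)$, where $k\ge2$. Then $K\ge180R/k+4kL^2$ suffices. For $R\ge k^2L^2$ this is optimal up to a constant factor, whereas a guarantee for all vectors $\mathbf c_r$ in general linear position requires $K\ge R-k+2$. Unequal ranks and a limited overlap between the terms are allowed, with a larger bound on $K$. We apply the result to the blind separation of exponential polynomials.

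**Key words.** multilinear algebra, block term decomposition, canonical polyadic decomposition, uniqueness, underdetermined mixture, exponential polynomial

**AMS subject classifications.** 15A69, 14N07

## 1. Introduction

Section 1.1 fixes notation and terminology. Section 1.2 reviews known uniqueness results. Section 1.3 describes the contribution and the plan of the paper.

### 1.1. Preliminaries

**1.1.1. Notation.** The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We write $\mathbf a$, $\mathbf A$, $\mathcal A$ for vectors, matrices and tensors. The outer product $\mathbf E\circ\mathbf c$ has entries $e_{ij}c_h$. Given matrices $\mathbf E_1,\dots,\mathbf E_R$ of positive ranks $L_1,\dots,L_R$, we put

$$\mathbf E(\mathbf w)=\sum_rw_r\mathbf E_r,\quad L=\max_rL_r,\quad \ell=\min_rL_r,\quad \lambda=\lceil L/\ell\rceil,\quad L_{\rm tot}=\sum_rL_r .$$

For an index set $S$ we write $L(S)=\sum_{r\in S}L_r$. For a vector $\mathbf w$ with support $S$ we write $L(\mathbf w)=L(S)$.

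**1.1.2. Basic definitions.** The *slices* of an $I\times J\times K$ tensor are the $K$ matrices obtained by fixing the third index. A property holds for *generic* $\mathbf C\in\mathbb K^{K\times R}$ if it holds outside the zero set of a nonzero polynomial, and hence almost everywhere. This polynomial may depend on the matrices $\mathbf E_r$, which are never assumed generic.

### 1.2. Known uniqueness results

Consider $\mathcal T=\sum_r\mathbf E_r\circ\mathbf c_r$ and let $\mathbf C=[\mathbf c_1\cdots\mathbf c_R]$. When $\mathbf C$ has full column rank, uniqueness was characterized by Jiang and Sidiropoulos [8] for the canonical polyadic decomposition (CPD, all $L_r=1$), and by De Lathauwer [2] for arbitrary ranks. These results need $K\ge R$.

Theorems of Kruskal's type [9] allow $K<R$ in exchange for stronger conditions on the $\mathbf E_r$. See [4, 7, 10] for the CPD and [1] for block terms. A central hypothesis for the CPD is condition $(\mathrm U_k)$ of Domanov and De Lathauwer [4]: a combination $\mathbf E(\mathbf w)$ with $j$ nonzero coefficients has rank at least $\min(j,k)$. It is used with $k=R-\operatorname{rank}(\mathbf C)+2$, so it saves $k-2$ slices. Derksen [3] showed that Kruskal's inequality cannot be weakened.

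Further deterministic conditions for rank-$(L_r,L_r,1)$ terms are derived in [5]. Bounds for the case in which all factors are generic appear in [5, 13]. Every bound in the overview [5, Table 1.1] that allows $K<R$ requires $\max(I,J)>L_{\rm tot}-\ell$. Moreover, results for generic factors do not apply to given matrices $\mathbf E_r$, such as the Hankel matrices of given signals.

### 1.3. Goals and organization

We keep the $\mathbf E_r$ fixed and take only $\mathbf C$ generic. In signal separation this corresponds to given sources and a random mixture. We show that a block version of $(\mathrm U_k)$ then *divides* the required number of slices by a constant multiple of $k$, for bounded ranks and overlap and for $k$ up to order $\sqrt R$. To our knowledge this is new also for the CPD. The constants are large: our bound is below $R$ only if $k>180$.

A gap between worst-case and almost sure identifiability is known in array processing, from the dimension count of Wax and Ziskind [12]. Our proof also starts from a dimension count. The main task is to control competing terms that are arbitrary low-rank matrices. For this we use Terracini's tangent space argument and a theorem of Faltings and Wüstholz [6].

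Section 2 presents the main result, Theorem 2.4, and examples showing its sharpness. Section 3 proves Theorem 2.3, on which it rests. Section 4 treats exponential polynomials, and section 5 concludes.

## 2. The decomposition in rank-$(L_r,L_r,1)$ terms

### 2.1. Definition

We study decompositions

$$\mathcal T=\sum_{r=1}^R\mathbf E_r\circ\mathbf c_r\in\mathbb K^{I\times J\times K},\qquad\operatorname{rank}(\mathbf E_r)=L_r,\quad\mathbf c_r\ne\mathbf 0.\tag{2.1}$$

**DEFINITION 2.1.** A *competitor* of (2.1) is an expression $\mathcal T=\sum_{s=1}^R\tilde{\mathbf E}_s\circ\tilde{\mathbf c}_s$, possibly with zero terms, in which $\operatorname{rank}(\tilde{\mathbf E}_s)\le L$ for all $s$ and $\sum_s\operatorname{rank}(\tilde{\mathbf E}_s)\le L_{\rm tot}$. Decomposition (2.1) is *essentially unique* if every competitor with $\operatorname{rank}(\tilde{\mathbf E}_s)\le L_s$ for all $s$ has the same terms as (2.1), up to order.

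As in [5], the $L_s$ thus act as upper bounds for the ranks in an alternative decomposition.

### 2.2. Uniqueness

Our starting point is the following result.

**THEOREM 2.2** (De Lathauwer [2, Theorem 2.4]). *Consider the conditions*

**(C1)** $\operatorname{rank}(\mathbf E(\mathbf w))>\max_{w_r\ne0}L_r$ *for all $\mathbf w\in\mathbb K^R$ with two or more nonzero entries;*

**(C2)** *$\mathbf C$ has full column rank.*

*Under* (C2), *decomposition* (2.1) *is essentially unique if and only if* (C1) *holds.*

We replace (C2) by two conditions, which involve integers $k\ge1$ and $\beta\ge0$:

**(C3)** $\operatorname{rank}(\mathbf E(\mathbf w))\ge\min\big(L(\mathbf w)-\beta,\ kL\big)$ for all $\mathbf w\in\mathbb C^R$;

**(C4)** $K\ge(1+\beta)^2\left(180\lambda^2\dfrac Rk+4kL^2\right)$.

Condition (C3) says that ranks add, up to a defect $\beta$, until the level $kL$ is reached. It is imposed for complex $\mathbf w$ even when $\mathbb K=\mathbb R$. For $L=1$ and $\beta=0$ it is $(\mathrm U_k)$. If $\beta=0$ and $k\ge2$, it implies (C1). For $\beta>0$ it need not do so.

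Under (C2), the slices of $\mathcal T$ span the same space as the $\mathbf E_r$. The next theorem shows that far fewer slices can still determine this space.

**THEOREM 2.3.** *Let $\mathbf E_1,\dots,\mathbf E_R$ be linearly independent, and assume* (C3) *and* (C4). *For generic $\mathbf C$, every competitor of* (2.1) *satisfies*

$$\operatorname{span}\{\tilde{\mathbf E}_1,\dots,\tilde{\mathbf E}_R\}=\operatorname{span}\{\mathbf E_1,\dots,\mathbf E_R\}.\tag{2.2}$$

The proof is given in section 3. The main result follows from it.

**THEOREM 2.4.** *Assume* (C3) *and* (C4). *For generic $\mathbf C\in\mathbb K^{K\times R}$, decomposition* (2.1) *is essentially unique if and only if* (C1) *holds. In that case every competitor has the same terms as* (2.1).

*Proof.* Assume (C1). Then the $\mathbf E_r$ are linearly independent. By Theorem 2.3, every competitor has $\tilde{\mathbf E}_s=\sum_ry_{sr}\mathbf E_r$ with $(y_{sr})$ nonsingular. Some term in the expansion of its determinant is nonzero, so we can order the competitor such that all $y_{ss}\ne0$.

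By (C1), $\operatorname{rank}(\tilde{\mathbf E}_s)\ge L_s$, with equality only if $\tilde{\mathbf E}_s=y_{ss}\mathbf E_s$. The bound on the total rank forces equality for all $s$. Linear independence then gives $y_{ss}\tilde{\mathbf c}_s=\mathbf c_s$.

For necessity we use the exchange from [2]. If the $\mathbf E_r$ are dependent, adding multiples of a linear relation to a row of $\mathbf C$ gives infinitely many decompositions. Suppose that they are independent and that (C1) fails at $\mathbf w$. After scaling, there is an $r$ with $w_r=1$ and $\operatorname{rank}(\mathbf E(\mathbf w))\le L_r$. Then

$$\mathcal T=\mathbf E(\mathbf w)\circ\mathbf c_r+\sum_{s\ne r}\mathbf E_s\circ(\mathbf c_s-w_s\mathbf c_r),$$

and the first term does not occur in (2.1). ∎

### 2.3. Sharpness

Two examples show what cannot be improved. Let $2\le k\le R$, let $z_1,\dots,z_{2R}\in\mathbb K$ be distinct, and put $\mathbf v_n(z)=(1,z,\dots,z^{n-1})^T$. Using the Kronecker product with the $L\times L$ identity matrix, define

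$$\mathbf E_s=\big(\mathbf v_k(z_s)\,\mathbf v_R(z_s)^T\big)\otimes\mathbf I_L,\qquad1\le s\le2R.\tag{2.3}$$

A combination of $\mathbf E_1,\dots,\mathbf E_R$ with $j$ nonzero coefficients has rank $L\min(j,k)$. These $R$ matrices therefore satisfy (C1), and also (C3) with $\beta=0$.

*Example 1 (at least $R/k$ slices are needed).* Let $K<R/k$, and let $\mathbf C$ be any matrix with nonzero columns. There is a nontrivial relation $\sum_{r\le R}x_r\,\mathbf c_r\otimes\mathbf v_k(z_r)=\mathbf 0$. Replacing each $\mathbf v_R(z_r)$ by $\mathbf v_R(z_r)+x_r\mathbf y$, for any $\mathbf y$, leaves $\mathcal T$ unchanged. Hence (2.1) is not essentially unique.

On the other hand, for equal ranks, $\beta=0$ and $R\ge k^2L^2$, condition (C4) holds whenever $K\ge184R/k$. In this range it is optimal up to the factor 184.

*Example 2 (general linear position is not enough).* This is a Vandermonde construction in the spirit of [3]. Let $K\le R-k+1$ and

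$$\eta_s=\prod_{t\ne s}(z_s-z_t)^{-1},\qquad\mathbf c_s=\eta_s\mathbf v_K(z_s),\qquad 1\le s\le 2R.$$

Lagrange interpolation gives $\sum_s\eta_sz_s^j=0$ for $0\le j\le2R-2$. Since $(k-1)+(R-1)+(K-1)\le2R-2$, we obtain

$$\sum_{s\le R}\mathbf E_s\circ\mathbf c_s=-\sum_{s>R}\mathbf E_s\circ\mathbf c_s .$$

Thus uniqueness fails, although any $K$ columns of $\mathbf C$ are independent.

Consequently, a criterion that depends on $\mathbf C$ only through the ranks of sets of columns needs $K\ge R-k+2$ for these matrices. Theorem 2.4 lies beyond all such criteria. For $L=2$, $k=1000$ and $R=10^6$, they need at least 999,002 slices, while (C4) asks for 196,000.

## 3. Determination of the span

Section 3.1 contains two lemmas. Section 3.2 contains the proof of Theorem 2.3.

### 3.1. Compression and tangent spaces

The first lemma reduces the size of the matrices while preserving most of (C3).

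**LEMMA 3.1.** *Assume* (C3), *and let $D=\lceil8R/(kL)\rceil+kL+\beta$. For generic $(\mathbf P,\mathbf Q)\in\mathbb C^{D\times I}\times\mathbb C^{D\times J}$,*

$$\operatorname{rank}(\mathbf P\mathbf E(\mathbf w)\mathbf Q^T)\ge\min\big(\operatorname{rank}(\mathbf E(\mathbf w)),\ \tfrac34kL\big)\qquad\text{for all }\mathbf w\in\mathbb C^R.$$

*Proof.* If $L(\mathbf w)<kL+\beta$, the column space of $\mathbf E(\mathbf w)$ lies in one of finitely many subspaces of dimension at most $D$, determined by the support of $\mathbf w$. The same holds for the row space. Generic $\mathbf P$ and $\mathbf Q$ are injective on these subspaces, so the rank is preserved.

For all other $\mathbf w$, the rank of $\mathbf E(\mathbf w)$ is at least $kL$. Put $t=\lfloor kL/8\rfloor$. If a fixed matrix $\mathbf M$ has rank at least $\rho$, where $t<\rho\le kL$, then the set of $\mathbf P$ with $\operatorname{rank}(\mathbf{PM})<\rho-t$ has codimension at least

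$$(t+1)(D-\rho+t+1)>R.$$

Apply this on the left with $\rho=kL$ and then on the right with $\rho=kL-t$. For fixed $\mathbf w$, the pairs with $\operatorname{rank}(\mathbf P\mathbf E(\mathbf w)\mathbf Q^T)<kL-2t$ have codimension greater than $R$. Since $\mathbf w$ has only $R$ parameters, a generic pair avoids all these sets. Finally, $kL-2t\ge\frac34kL$. ∎

*Remark 1.* Fix $L$ and apply the lemma to the first $R$ matrices in (2.3), with $k$ of order $\sqrt R$. This gives instances of Theorem 2.4 in which all three dimensions of the tensor are $O(\sqrt R)$.

For the second lemma, consider a nonzero finite-dimensional vector space $U$ over a field of characteristic zero, with $R$ finite decreasing filtrations $U=U_s^0\supseteq U_s^1\supseteq\cdots\supseteq0$. Its *maximal slope* is

$$\mu_{\max}(U)=\max_{0\ne U'\subseteq U}\ \frac1{\dim U'}\sum_{s=1}^R\sum_{i\ge1}\dim(U_s^i\cap U').$$

Given two such spaces, filter their tensor product by $(U\otimes V)^n_s=\sum_{i+j=n}U_s^i\otimes V_s^j$. The tensor product theorem of Faltings and Wüstholz [6] (see also [11]) states that

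$$\mu_{\max}(U\otimes V)=\mu_{\max}(U)+\mu_{\max}(V).\tag{3.1}$$

It is often given in the equivalent form that tensor products of semistable multifiltered spaces are semistable.

**LEMMA 3.2.** *Let $U_s\subseteq U$ and $V_s\subseteq V$, $1\le s\le R$, be subspaces in characteristic zero. Suppose that*

$$\sum_s\dim(U_s\cap U')\le\mu\dim U',\qquad\sum_s\dim(V_s\cap V')\le\mu\dim V'$$

*for all subspaces $U'\subseteq U$ and $V'\subseteq V$. Put $T_s=U_s\otimes V+U\otimes V_s$. Then*

$$\sum_s\dim(T_s\cap\Lambda)\le2\mu\dim\Lambda\qquad\text{for all subspaces }\Lambda\subseteq U\otimes V.\tag{3.2}$$

*Proof.* Apply (3.1) to the filtrations $U\supseteq U_s\supseteq0$ and $V\supseteq V_s\supseteq0$, for which $(U\otimes V)_s^1=T_s$. ∎

### 3.2. Proof of Theorem 2.3

The idea is as follows. A competitor that violates (2.2) must vary with $\mathbf C$ in a family of large dimension. Sums of a few of its terms then produce more low-rank matrices in the span of the $\mathbf E_r$ than (C3) allows.

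It suffices to treat $\mathbb K=\mathbb C$. If $K\ge R$, the slices of $\mathcal T$ generically span the right-hand side of (2.2), and the claim is immediate. So let $K<R$. Then (C4) gives $k>180$. Define the integers

$$b=1+\beta,\qquad g=\lceil k/2\rceil,\qquad n_0=\lceil R/g\rceil,\qquad\mu=4\lambda bn_0 .$$

*Step 1: a generic competitor.* Suppose that the theorem is false. The pairs consisting of $\mathbf C$ and a competitor violating (2.2) form a constructible set, and one of its irreducible components dominates $\mathbb C^{K\times R}$. Let $\mathbb F$ be an algebraic closure of the function field of that component. Over $\mathbb F$ we have a competitor violating (2.2), for a matrix $\mathbf C$ whose $KR$ entries are algebraically independent over $\mathbb C$. From now on we work over $\mathbb F$.

Choose complex $\mathbf P,\mathbf Q$ as in Lemma 3.1. Require also that $\mathbf P$ be injective on the sum of the column spaces of $\tilde{\mathbf E}_s$ and of the $\mathbf E_r$, $r\in S$, for every $s$ and every $S$ with $L(S)\le L+\beta$. Require the same of $\mathbf Q$ for row spaces. This is possible because these spaces have dimension at most $2L+\beta\le D$, and complex matrices are Zariski dense among matrices over $\mathbb F$.

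Apply $\mathbf M\mapsto\mathbf{PMQ}^T$ to all $\mathbf E_r$ and $\tilde{\mathbf E}_s$, and keep the same names for the compressed matrices. The $\mathbf E_r$ remain independent, and

$$\operatorname{rank}(\mathbf E(\mathbf w))<\tfrac34kL\quad\Longrightarrow\quad L(\mathbf w)\le\operatorname{rank}(\mathbf E(\mathbf w))+\beta .\tag{3.3}$$

By the Nullstellensatz, applied for each support and each rank bound, (3.3) holds for all $\mathbf w\in\mathbb F^R$.

The compressed competitor still violates (2.2). Indeed, suppose that $\tilde{\mathbf E}_s=\mathbf E(\mathbf w)$ after compression. Then $L(\mathbf w)\le L+\beta$ by (3.3), and the injectivity requirements give the same equality before compression. So (2.2) after compression would imply (2.2) before compression.

*Step 2: removing directions shared by many competing terms.* For subspaces $X,Y\subseteq\mathbb F^D$, let

$$\pi:\mathbb F^D\otimes\mathbb F^D\to U\otimes V,\qquad U=\mathbb F^D/X,\quad V=\mathbb F^D/Y,$$

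be the quotient map. Choose $X,Y$ to minimize

$$\sum_s\operatorname{rank}(\pi\tilde{\mathbf E}_s)+\mu(\dim X+\dim Y).$$

Put $\alpha=\dim X+\dim Y$, $\mathbf G_s=\pi\tilde{\mathbf E}_s$ and $\rho_s=\operatorname{rank}(\mathbf G_s)$. The map $\pi$ lowers the rank of any matrix by at most $\alpha$. Comparison with $X=Y=0$ gives

$$\sum_s\rho_s\le L_{\rm tot}-\mu\alpha.\tag{3.4}$$

In particular $\alpha\le RL/\mu\le gL/4$, so

$$gL+\alpha\le\tfrac58(k+1)L<\tfrac34kL.\tag{3.5}$$

Let $U_s$ and $V_s$ be the column and row spaces of $\mathbf G_s$. Passing to a further quotient $U/U'$ lowers $\rho_s$ by $\dim(U_s\cap U')$, and similarly for $V$. By minimality, the hypotheses of Lemma 3.2 hold. Hence (3.2) holds, and $T_s$ is the tangent space at $\mathbf G_s$ to the variety of matrices of rank at most $\rho_s$.

Define

$$W=\operatorname{span}\{\pi\mathbf E_r\},\qquad\tilde W=\operatorname{span}\{\mathbf G_s\},\qquad Z=W+\tilde W,$$

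and the nonnegative numbers

$$q=\dim Z-\dim\tilde W,\quad\tilde q=\dim Z-\dim W,\quad d=R-\dim\tilde W,\quad p=q+\frac{\alpha+\beta}{\ell}.$$

The kernel of $\mathbf w\mapsto\pi\mathbf E(\mathbf w)$ contains a vector with at least $R-\dim W$ nonzero entries. For this vector $\operatorname{rank}(\mathbf E(\mathbf w))\le\alpha$, so (3.3) gives $R-\dim W\le(\alpha+\beta)/\ell$. Therefore

$$\dim Z=R+q-d,\qquad\tilde q\le p-d.\tag{3.6}$$

*Step 3: counting parameters.* Choose $\tilde q$ of the $\mathbf G_s$ that, together with $W$, span $Z$. Adjoin to $\mathbb C$ the entries of the corresponding $\tilde{\mathbf E}_s$ and of bases of $X$ and $Y$. Let $\mathbb F_1\subseteq\mathbb F$ be the algebraic closure of the resulting field. Since the $\tilde{\mathbf E}_s$ have rank at most $L$, the transcendence degree of $\mathbb F_1$ over $\mathbb C$ is at most $\alpha D+2LD\tilde q$. In suitable coordinates on $U$ and $V$, both $\pi$ and $Z$ are defined over $\mathbb F_1$.

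Let $\Omega_s\subseteq Z$ be the smallest Zariski closed cone that is defined over $\mathbb F_1$ and contains $\mathbf G_s$. Put $m_s=\dim\Omega_s$. If $\mathbf G_s=\mathbf 0$, then $\Omega_s=\{\mathbf 0\}$. Otherwise $\Omega_s$ is the cone over the $\mathbb F_1$-variety with generic point $[\mathbf G_s]$. It is irreducible and smooth at $\mathbf G_s$, and the ratios of the entries of $\mathbf G_s$ have transcendence degree $m_s-1$ over $\mathbb F_1$.

All matrices in $\Omega_s$ have rank at most $\rho_s$. Its tangent space $M_s$ at $\mathbf G_s$ therefore satisfies

$$\mathbf G_s\in M_s\subseteq T_s,\qquad\dim M_s=m_s .$$

Put

$$B=\{s:m_s\ge2\},\qquad e=\sum_{s\in B}(m_s-1).$$

The space $\tilde W$ is defined over an extension $\mathbb F_2$ of $\mathbb F_1$ of transcendence degree at most $e$. So is the subspace

$$\{\mathbf w\in\mathbb F^R:\pi\mathbf E(\mathbf w)\in\tilde W\},$$

which has codimension $q$. This subspace contains all $K$ rows of $\mathbf C$, because every slice is a combination of the $\tilde{\mathbf E}_s$. The entries of $\mathbf C$ thus have transcendence degree at most $K(R-q)$ over $\mathbb F_2$. Over $\mathbb C$ they have transcendence degree $KR$. It follows that

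$$Kq\le\alpha D+2LD\tilde q+e.\tag{3.7}$$

It remains to bound $\alpha$, $\tilde q$ and $e$ by multiples of $q$.

*Step 4: small groups of competing terms.* Consider any partition of $\{1,\dots,R\}$ into $n$ groups of size at most $g$. For a group $\Gamma$, put

$$\Lambda_\Gamma=\sum_{s\in\Gamma}M_s,\qquad\tilde W_\Gamma=\operatorname{span}\{\mathbf G_s:s\in\Gamma\},$$

and let $\Omega_\Gamma\subseteq Z$ be the closure of $\sum_{s\in\Gamma}\Omega_s$. This irreducible variety contains $\tilde W_\Gamma$ and consists of matrices of rank at most $\sum_{s\in\Gamma}\rho_s\le gL$. The differential of the addition map at the smooth point $(\mathbf G_s)_{s\in\Gamma}$ has image $\Lambda_\Gamma$. Hence $\dim\Omega_\Gamma\ge\dim\Lambda_\Gamma$, as in Terracini's lemma.

Choose an irreducible component of $\{\mathbf w:\pi\mathbf E(\mathbf w)\in\Omega_\Gamma\}$ that contains the linear space $\{\mathbf w:\pi\mathbf E(\mathbf w)\in\tilde W_\Gamma\}$. By the affine dimension theorem, it has dimension at least $R+\dim\Omega_\Gamma-\dim Z$. Let $S_\Gamma$ be the set of coordinates that do not vanish identically on it. By (3.6),

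$$|S_\Gamma|\ge\dim\Lambda_\Gamma-q+d.\tag{3.8}$$

By irreducibility, the component contains a vector $\mathbf w$ with support exactly $S_\Gamma$. We have $\operatorname{rank}(\mathbf E(\mathbf w))\le\sum_{s\in\Gamma}\rho_s+\alpha$. By (3.5) we may apply (3.3), which gives

$$L(S_\Gamma)\le\sum_{s\in\Gamma}\rho_s+\alpha+\beta.\tag{3.9}$$

Let $u$ be the number of indices that lie in no $S_\Gamma$. The space $W\cap\tilde W_\Gamma$ has codimension at most $\tilde q$ in $\tilde W_\Gamma$, and it lies in $\operatorname{span}\{\pi\mathbf E_r:r\in S_\Gamma\}$. The sum of these $n$ spaces has dimension at least $\dim\tilde W-n\tilde q$, which is at least $R-np$ by (3.6). Thus

$$u\le np.\tag{3.10}$$

Let $x=\sum_\Gamma|S_\Gamma|-(R-u)\ge0$ count the repetitions among the $S_\Gamma$. Then

$$\sum_\Gamma L(S_\Gamma)\ge L_{\rm tot}-uL+x\ell .$$

Summing (3.9) and using (3.4), we obtain

$$\mu\alpha+x\ell\le uL+n(\alpha+\beta).\tag{3.11}$$

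In particular, $\sum_\Gamma|S_\Gamma|\le R+(\lambda-1)u+n(\alpha+\beta)/\ell$. With (3.8) and (3.10), this yields

$$\sum_\Gamma\dim\Lambda_\Gamma\le R-d+\lambda np.\tag{3.12}$$

*Step 5: bounds on $\alpha$ and $\tilde q$.* Take a partition with $n=n_0$. By (3.10) and (3.11),

$$4\lambda b\alpha\le pL+\alpha+\beta\le Lq+2\lambda(\alpha+\beta).$$

If $\alpha\ge1$, then $\alpha+\beta\le b\alpha$, and so $2\lambda b\alpha\le Lq$. In all cases, therefore,

$$\alpha\le\ell q/2.\tag{3.13}$$

If $q=0$, then $\alpha=0$. In that case $\pi$ is the identity and $W\subseteq\tilde W$. Since $\dim W=R$, this gives (2.2), contrary to Step 1. Hence $q\ge1$, and

$$\tilde q\le p\le\tfrac32q+\beta\le\tfrac32bq.\tag{3.14}$$

*Step 6: a bound on $e$.* We construct a partition for which the left-hand side of (3.12) is large. Give each $s\in B$ one of $6\mu$ colors, independently and uniformly at random, and call its color $i(s)$. Let $\Lambda_i$ be the sum of the spaces $M_t$ of color $i$, and let $\Lambda_i^{<s}$ be the same sum restricted to $t<s$. Then

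$$\sum_{s\in B}m_s-\sum_i\dim\Lambda_i=\sum_{s\in B}\dim\big(M_s\cap\Lambda^{<s}_{i(s)}\big).$$

The color $i(s)$ is independent of the spaces $\Lambda_i^{<s}$. So the expectation of the right-hand side is

$$\frac1{6\mu}\,\mathbb E\sum_i\sum_{s\in B}\dim(M_s\cap\Lambda_i^{<s})\le\frac1{6\mu}\,\mathbb E\sum_i\sum_{s}\dim(T_s\cap\Lambda_i)\le\frac13\,\mathbb E\sum_i\dim\Lambda_i,$$

where the last inequality is (3.2). Since $m_s\ge2$ on $B$, some coloring therefore satisfies

$$\sum_i\dim\Lambda_i\ge\frac34\sum_{s\in B}m_s\ge|B|+\frac e2 .$$

Add the complement of $B$ as one more class. Its spaces $M_s$ contain the corresponding $\mathbf G_s$, so their sum has dimension at least $R-|B|-d$.

Cut each of these $6\mu+1$ classes into as few groups of size at most $g$ as possible. Cutting does not decrease the sum of the dimensions. We obtain a partition with

$$n\le6\mu+n_0\le25\lambda bn_0,\qquad\sum_\Gamma\dim\Lambda_\Gamma\ge R-d+\frac e2 .$$

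Now (3.12) and (3.14) give

$$e\le2\lambda np\le75\lambda^2b^2n_0\,q.\tag{3.15}$$

*Step 7: the contradiction.* Substitute (3.13)–(3.15) in (3.7) and divide by $q$:

$$K\le\tfrac72\,bLD+75\lambda^2b^2n_0 .$$

We have $LD\le8R/k+kL^2+bL$, $n_0\le2R/k+1$ and $\lambda\le L$. Since $k>180$, it follows that

$$K\le b^2\left(178\lambda^2\frac Rk+\frac72kL^2+79L^2\right)<b^2\left(180\lambda^2\frac Rk+4kL^2\right).$$

This contradicts (C4). ∎

## 4. Exponential polynomials

Section 4.1 recalls the separation model of [2]. Section 4.2 verifies (C3) for this model.

### 4.1. Source model

We observe $\mathbf Y=\mathbf C\mathbf S$, where $\mathbf C\in\mathbb K^{K\times R}$ is the mixing matrix. Row $r$ of $\mathbf S$ contains the samples

$$s_r(n)=\sum_fp_{f,r}(n)\,z_{f,r}^n,\qquad0\le n\le N-1.$$

The $p_{f,r}$ are nonzero polynomials, and the poles of each source are nonzero and distinct. The *order* of source $r$ is $L_r=\sum_f(1+\deg p_{f,r})$.

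For $I+J-1=N$, let $\mathbf E_r$ be the $I\times J$ Hankel matrix of $s_r$. The Hankel matrices of the rows of $\mathbf Y$ are then the slices of (2.1).

Different sources may share poles. Let $\beta$ be the sum of $1+\deg p_{f,r}$ over all pairs $(f,r)$ for which $z_{f,r}$ is also a pole of another source.

### 4.2. Uniqueness

**THEOREM 4.1.** *Let $k\ge2$, $I,J\ge kL$ and $N\ge L_{\rm tot}+kL-1$, and assume* (C4). *For a generic mixing matrix, the decomposition of the Hankel tensor is essentially unique if and only if* (C1) *holds. If no pole is shared,* (C1) *holds automatically.*

*Proof.* The Hankel matrix of an exponential polynomial of order $\nu$ factors as $\mathbf V\mathbf G\tilde{\mathbf V}^T$ [2, section 5.2]. Here $\mathbf G$ is a nonsingular $\nu\times\nu$ matrix, and $\mathbf V,\tilde{\mathbf V}$ are confluent Vandermonde matrices of ranks $\min(I,\nu)$ and $\min(J,\nu)$. In particular, $\operatorname{rank}(\mathbf E_r)=L_r$. By Sylvester's inequality, the rank of such a product is at least $\min(\nu,I,J,N+1-\nu)$.

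The order of $\sum_rw_rs_r$ lies between $L(\mathbf w)-\beta$ and $L_{\rm tot}$. Hence (C3) holds, and Theorem 2.4 applies. If no pole is shared, then $\beta=0$ and (C3) implies (C1). ∎

*Remark 2.* Theorem 5.1 of [2] covers every mixing matrix without proportional columns, but requires distinct poles and $N\ge2L_{\rm tot}-1$. For distinct poles and bounded $L$, take $k=\lceil\sqrt R\rceil$ in Theorem 4.1. Then $L_{\rm tot}+O(\sqrt R)$ samples of $O(\sqrt R)$ generic mixtures suffice, whatever the poles and coefficients are.

## 5. Conclusion

De Lathauwer's condition (C1) remains necessary and sufficient for essential uniqueness when full column rank of $\mathbf C$ is replaced by genericity of $\mathbf C$, the rank condition (C3) and the bound (C4). For equal ranks, no overlap ($\beta=0$) and $2\le k\le\sqrt R/L$, the number of slices that guarantees uniqueness under (C3) is of order $R/k$. A guarantee for all mixing vectors in general linear position requires at least $R-k+2$ slices.

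The result concerns uniqueness and does not provide an algorithm. We have not determined the best constant in (C4), its true dependence on $\lambda$ and $\beta$, or whether the term $kL^2$ is needed.

## References

[1] L. De Lathauwer, *Decompositions of a higher-order tensor in block terms—Part II: Definitions and uniqueness*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1033–1066.

[2] L. De Lathauwer, *Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1451–1474.

[3] H. Derksen, *Kruskal's uniqueness inequality is sharp*, Linear Algebra Appl., 438 (2013), pp. 708–712.

[4] I. Domanov and L. De Lathauwer, *On the uniqueness of the canonical polyadic decomposition of third-order tensors, Parts I and II*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 855–875 and 876–903.

[5] I. Domanov and L. De Lathauwer, *On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 747–803.

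[6] G. Faltings and G. Wüstholz, *Diophantine approximations on projective spaces*, Invent. Math., 116 (1994), pp. 109–138.

[7] P. Gubkin, *On unique tensor rank decompositions*, Linear Multilinear Algebra, 72 (2024).

[8] T. Jiang and N. D. Sidiropoulos, *Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints*, IEEE Trans. Signal Process., 52 (2004), pp. 2625–2636.

[9] J. B. Kruskal, *Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics*, Linear Algebra Appl., 18 (1977), pp. 95–138.

[10] B. Lovitz and F. Petrov, *A generalization of Kruskal's theorem on tensor decomposition*, Forum Math. Sigma, 11 (2023), e27.

[11] B. Totaro, *Tensor products in p-adic Hodge theory*, Duke Math. J., 83 (1996), pp. 79–104.

[12] M. Wax and I. Ziskind, *On unique localization of multiple sources by passive sensor arrays*, IEEE Trans. Acoust. Speech Signal Process., 37 (1989), pp. 996–1000.

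[13] M. Yang, *On partial and generic uniqueness of block term tensor decompositions*, arXiv:1301.0920, 2013.
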